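# Optimistic NETS: A Transport Sampler That Can Be Represented Can Be Trained

Claude

*Autonomous unpublished manuscript*

## Abstract

The Non-Equilibrium Transport Sampler (NETS) of Albergo and Vanden-Eijnden learns a drift from its own trajectories, so its training can overlook mass that these trajectories never visit. We show that a modified training objective removes this difficulty. The modification rewards a low learned free energy, and it replays past trajectories up to the time at which their weights degrade. If a linear family with $m$ parameters contains a model whose PINN loss under the true annealing path is at most $\delta^2$, training reaches total variation error $O(\delta)$ after $\tilde O(m(J+1/\delta))$ trajectories. Here $J$ is the length of the annealing schedule, and every update is convex. No mixing, isoperimetric or warm-start assumption is made, and the drift need only supply the transport that the diffusion does not. Without diffusion, the same bound holds for the number of energy evaluations, with polylogarithmic dependence on the stiffness of the potential. For arbitrary networks, polynomially many trajectories suffice, given a minimization oracle. We prove that the linear dependence of the query count on $m$ is necessary, as is the gap between linear and nonlinear families.

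## 1 Introduction

We consider the problem of sampling a density $\rho_1\propto e^{-U_1}$ on $\mathbb R^d$ with the help of a path $\rho_t\propto e^{-U_t}$ that starts at a simple density. Annealed importance sampling (Jarzynski, 1997; Neal, 2001) follows the path with Langevin dynamics and corrects the lag by weights. NETS (Albergo and Vanden-Eijnden, 2024) adds a drift. The drift and an estimate of the free energy are trained together on a physics-informed (PINN) loss, the squared residual of the continuity equation.

This procedure is circular. The loss should be averaged over $\rho_t$, but samples from $\rho_t$ are available only once the drift is good. Averaging over the model's own trajectories does not resolve this, since a model that misses a mode can have zero empirical loss and equal weights. Accordingly, the Kullback–Leibler bound proved for NETS assumes that the learned free energy is close to the true one, which cannot be checked.

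We therefore ask: *if the model class contains a good drift, can one be found from the energy alone?* We prove that it can. Our **main contributions** are:

- For drifts that are linear in $m$ parameters, we give a convex training procedure that matches the best model in the class up to a universal constant, with a number of trajectories nearly linear in $m$ (Theorem 1). The benchmark allows transport and diffusion to share the work.
- Without diffusion, we reduce the cost of each trajectory to logarithmically many energy evaluations (Theorem 2).
- For any finite model class, including deep networks with finite-precision weights, we prove a polynomial bound on the number of trajectories (Theorem 3).
- We give query lower bounds for both settings, and an example where the unmodified PINN training needs exponentially many trajectories (Proposition 4).

### 1.1 Related work

**Learned transport.** The weight identity for an added drift is due to Vaikuntanathan and Jarzynski (2008). It underlies both NETS and the sampler of Vargas et al. (2024). PINN losses for sampling also appear in Máté and Fleuret (2023) and Tian et al. (2024), and replay buffers in Midgley et al. (2023). Blessing et al. (2024) and Xu (2026) document that diagnostics computed from model samples miss mode collapse.

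**Guarantees.** Guo, Tao and Chen (2025) sample without learning in $\tilde O(d\beta^2\mathcal A^2/\delta^6)$ queries, where $\beta$ is the smoothness of the potential and $\mathcal A$ is the Wasserstein action of the path. Our bounds do not involve the action of the path. Proposition 4 shows that no bound based on the action alone can be polylogarithmic in the smoothness. Chen and Liu (2026) relate the decay of the residual loss during optimization to the geometry of the path. Hu et al. (2026) prove convergence of GFlowNet training under coverage assumptions. We know of no earlier finite-sample guarantee for training NETS that dispenses with both mixing and coverage assumptions.

**Optimism.** Several of our tools come from reinforcement learning. Optimism under a residual constraint goes back at least to Jiang et al. (2017), and its penalized form appears in Zhang (2022) and Liu et al. (2023). The potential argument behind Theorem 3 is adapted from Xie et al. (2023), who assume that one distribution covers those of all policies. Pedramfar and Ravanbakhsh (2026) study optimism for sampling with bandit feedback. What is specific to NETS is that Jarzynski's identity *supplies* the coverage once trajectories are stopped. This is also how we avoid the factor $\sqrt m$ by which approximation error is amplified in linear reinforcement learning (Du et al., 2020).

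## 2 Methods

### 2.1 Setup and notations

Let $U_t(x)$ be smooth on $[0,1]\times\mathbb R^d$, and let $\rho_t=e^{-U_t+F_t}$ be probability densities. We assume that $F_0=0$ and that $\rho_0$ can be sampled. Write $\pi(dt\,dx)=\rho_t(x)\,dx\,dt$, and let $\|\cdot\|$ be the norm of $L^2(\pi)$. The letter $C$ denotes universal constants.

We are given a *schedule* $0=t_0<\dots<t_J=1$ such that
$$|F_t-F_{t_i}|\le 1/5\qquad\text{for }t\in[t_i,t_{i+1}].\tag{1}$$
The values of $F$ are unknown. If $|\partial_tF_t|\le\Gamma$, a uniform grid with $J=\lceil5\Gamma\rceil$ satisfies (1).

A *model* $\theta\in\Theta$ consists of a smooth drift $b^\theta_t(x)$ of at most linear growth and a $C^1$ function $F^\theta_t$ with $F_0^\theta=0$. With $\mathcal Sv=\nabla\cdot v-\nabla U_t\cdot v$, its residual and its free energy error are
$$r_\theta=\mathcal Sb^\theta-\partial_tU_t+\partial_tF_t^\theta,\qquad c_t(\theta)=F^\theta_t-F_t .$$
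Thus $\|r_\theta\|^2$ is the PINN loss under the true path.

Fix $\varepsilon\ge0$. A *walker* of the model $\theta$ is a solution of
$$dX_t=\big(b_t^\theta-\varepsilon\nabla U_t\big)(X_t)\,dt+\sqrt{2\varepsilon}\,dW_t,\quad X_0\sim\rho_0,\qquad R_t=\int_0^tr_\theta(s,X_s)\,ds .\tag{2}$$
If $\varepsilon>0$, we assume that $x\cdot\nabla U_t/(1+|x|^2)$ is bounded below, which excludes explosion. The quantity $R_t$ is the NETS log-weight plus $F_t^\theta$. The weight identity (Albergo and Vanden-Eijnden, 2024, Proposition 3) states that, for every model and every $f\ge0$,
$$\mathbb E\big[e^{R_t}f(X_t)\big]=e^{c_t(\theta)}\int f\rho_t\,dx.\tag{3}$$

We measure the error at time $T$ by
$$D_T(\theta)=\mathbb E\min(1,|R_T|),\qquad \mathcal E_T(\theta)=D_T(\theta)+|c_T(\theta)| .$$

### 2.2 What the weights certify

**Proposition 1 (Certificate and coverage).** *For every model $\theta$ and every $T\le1$:*

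1. *$\mathrm{TV}(\mathrm{Law}(X_T),\rho_T)\le D_T+\max(c_T,0)\le\mathcal E_T$.*
2. *If $|c_T|\le1$, then $\mathcal E_T\le c_T+5D_T$.*
3. *If $c_t\le1$ on $[0,T]$, then for every $f\ge0$,*
$$\mathbb E\int_0^Tf(t,X_t)\,\mathbf 1\{R_t\ge-\tfrac{21}{20}\}\,dt\le8\int f\,d\pi.\tag{4}$$

All proofs are in the Appendix. By part 1, a model with small $D_T$ can miss mass only by overestimating the free energy. By part 2, it suffices to minimize $F_T^\theta+5D_T(\theta)$, in which the unknown $F_T$ does not appear. Part 3 says that a walker of any such model, however poor, is safe training data until its weight degrades: a model with small loss under $\pi$ also has small loss along that walker.

### 2.3 Annealing the horizon

Proposition 1 requires the free energy to within a constant. We obtain it inductively, in the spirit of the bootstrap of Jerrum, Sinclair and Vigoda (2004). Given estimates $\tilde F_0=0,\tilde F_1,\dots,\tilde F_{j-1}$, set
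$$\Theta_j=\big\{\theta\in\Theta:\ |F_t^\theta-\tilde F_i|\le3/5\ \text{ for all } i<j,\ t\in[t_i,t_{i+1}]\big\}.\tag{5}$$
Call $\Theta_j$ *valid* if $|\tilde F_i-F_{t_i}|\le1/5$ for all $i<j$. A *stage routine* takes $T=t_j$, the set $\Theta_j$ and an accuracy $\alpha$, and returns a random $\theta\in\Theta_j$.

**Proposition 2 (Reduction to one stage).** *Suppose that $\theta^*\in\Theta$ satisfies $\sup_t|c_t(\theta^*)|\le\delta\le 1/20$. Then every valid $\Theta_j$ contains $\theta^*$, and all its members satisfy $|c_t|\le1$ on $[0,t_j]$.*

*Suppose also that a stage routine achieves $\mathbb E\,\mathcal E_T(\theta)\le C_1\alpha$ for all valid $\Theta_j$ and all $\alpha\in[\delta,1/20]$, where $C_1\ge1$ and $\delta\le\delta_0:=1/(20C_1)$. Then $O(J\log(J/\delta))$ calls with $\alpha=\delta_0$ and one call with $\alpha=\delta$ produce a model $\hat\theta$ with*
$$\mathbb E\min\big(1,\mathcal E_1(\hat\theta)\big)\le(C_1+1)\,\delta.\tag{6}$$

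In the three theorems below, $C_1$ and $\delta_0$ are universal. By Proposition 1, the bound (6) controls the total variation error of the unweighted samples, the spread of the weights and the error in the free energy.

### 2.4 Estimating the drift via optimistic least squares

Call the class *linear* if $\Theta$ is the unit ball of $\mathbb R^m$ and $\theta\mapsto(b^\theta,F^\theta)$ is affine. Examples are polynomial or Fourier drifts, random features, and the last layer of a network. Other radii can be absorbed in the features. For such a class $r_\theta$ is affine in $\theta$, and so is its integral along any fixed path.

The stage routine runs $n$ rounds. In round $k$ it computes
$$\theta_k=\operatorname*{argmin}_{\theta\in\Theta_j}\Big\{|\theta|^2+\frac k5F_T^\theta+\sum_{i<k}z_i(\theta)^2\Big\}.\tag{7}$$
It then runs one walker of $\theta_k$ and draws an independent level $a$, uniform on $(0,1)$. If $a\ge\alpha$ and $|R|$ first reaches $a$ at a time $\tau\le T$, it stores the affine function
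$$z_k(\theta)=\frac1{R_\tau}\int_0^\tau r_\theta(s,X_s)\,ds .\tag{8}$$
Otherwise it sets $z_k=0$. The path and the denominator in (8) are held fixed as $\theta$ varies. The output is $\theta_k$ for a uniformly random $k\le n$.

The middle term of (7) favors models that claim a large partition function. If such a claim is too large, the weights must degrade, and (8) records the evidence against it.

**Theorem 1 (Representable implies trainable).** *Let the class be linear, with $\|r_\theta\|\le K$ for all $\theta\in\Theta$ and some $K\ge1$. Let $\delta\le\delta_0$ and $\Lambda=\log(mK/\delta)$. Suppose that there are $\theta^*\in\Theta$ and a smooth, compactly supported field $u$ on $[0,1]\times\mathbb R^d$ with*
$$\|r_{\theta^*}+\mathcal Su\|\le\delta,\qquad\|u\|^2\le\varepsilon\delta^2/\Lambda .\tag{9}$$
*Then the procedure above, with $n=\lceil m\Lambda/\alpha\rceil$, achieves (6) using at most*
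$$C\,m\Lambda\,\big(J\log(J/\delta)+1/\delta\big)$$
*walkers and one convex minimization (7) per walker.*

The algorithm knows neither $\theta^*$ nor $u$. With $u=0$, condition (9) says that some model has PINN loss at most $\delta^2$. In general, $u$ is the transport left to the diffusion, and every model may have a large PINN loss. With $b^{\theta^*}=0$ and $F^{\theta^*}=F$, condition (9) corresponds, up to the factor $\Lambda$, to the condition $\varepsilon\gtrsim\mathcal A/\delta^2$ of Guo, Tao and Chen (2025).

The difficulty when $u\ne0$ is that $\theta^*$ is tested on walkers of other models, whose path laws may be nearly singular with respect to its own. The next result shows that the diffusion averages out $\mathcal Su$ along all of them.

**Proposition 3 (Averaging, uniformly in the drift).** *Under the hypotheses of Theorem 1, let $(X,R)$ be a walker of any model with $c_t\le1$ on $[0,T]$. Set*
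$$\sigma=T\wedge\inf\{t:|R_t|=1\},\qquad M=\sup_{t\le\sigma}\Big|\int_0^tr_{\theta^*}(s,X_s)\,ds\Big| .$$
*Then there is an event $\mathcal G$, determined by the walker, with $\mathbb P(\mathcal G^c)\le e^{-3\Lambda}$ and $\mathbb E[M^2\mathbf 1_{\mathcal G}]\le C\delta^2$.*

## 3 Extensions and Generalizations

### 3.1 Training with few energy evaluations

A *query* at $(t,x)$ returns $U_t(x)$, $\nabla U_t(x)$ and $\partial_tU_t(x)$. Let $\varepsilon=0$, and suppose that the models can be evaluated without queries. Then walkers move without queries, and each value of
$$R_t=U_0(X_0)-U_t(X_t)+\int_0^t\nabla\cdot b^\theta_s(X_s)\,ds+F_t^\theta$$
costs one new query. A point where the weight degrades can therefore be found by bisection.

**Theorem 2 (Query complexity).** *Let $\varepsilon=0$, let the class be linear, and suppose that $\|r_{\theta^*}\|\le\delta\le\delta_0$ for some $\theta^*\in\Theta$. Let $B$ be a known set with $\rho_0(B)\ge1-\delta$. Suppose that, along every walker started in $B$ and for every $\theta'\in\Theta$, the function $t\mapsto r_{\theta'}(t,X_t)$ is bounded by $K\ge1$ and is $K$-Lipschitz. Then (6) can be achieved with at most*
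$$C\,m\log^2(K/\delta)\,\big(J\log(J/\delta)+1/\delta\big)$$
*queries. Sampling from the trained model requires no further queries.*

In particular, if $m$ and $J$ are polynomial in the dimension, so is the query count, even when the drift and the derivatives of $U_t$ are exponentially large.

### 3.2 General networks

**Theorem 3 (Arbitrary classes).** *Let $\Theta$ be any finite class and let $\varepsilon\ge0$. Suppose that $\|r_\theta\|\le K$ for all $\theta$, where $K\ge1$, and that $\|r_{\theta^*}\|\le\delta\le\delta_0$ for some $\theta^*\in\Theta$. Then (6) can be achieved with at most*
$$C\,K^5\log(e|\Theta|)\,\big(J\log(J/\delta)+\delta^{-5}\big)$$
*walkers. Each walker requires one global minimization over $\Theta_j$ of a clipped empirical PINN loss plus a multiple of $F^\theta_T$.*

For a network with $p$ weights of $w$ bits each, $\log|\Theta|\le pw$.

## 4 Implementation

The three theorems share one outer loop.

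> **Algorithm 1 (Optimistic NETS).**
> 1. Set $\tilde F_0=0$.
> 2. For $j=1,\dots,J-1$, run the stage routine on $\Theta_j$ with $\alpha=\delta_0$, independently $\lceil8\log(J/\delta)\rceil$ times. Let $\tilde F_j$ be a median of the resulting values $F^\theta_{t_j}$.
> 3. Run the stage routine on $\Theta_J$ with $\alpha=\delta$ and return its output.
>
> If some $\Theta_j$ is empty, return any model.

In the linear case, the replay buffer reduces to an $m\times m$ matrix and a vector. No step differentiates through (2).

The guarantees have four limits. Walkers are integrated exactly, and we do not bound the arithmetic cost of doing so. Theorem 3 does not address nonconvex optimization. The bound (6) controls the weights in probability, not in second moment. Finally, whether a small class satisfies (9) for a given physical model is a question of approximation theory that we do not treat.

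## 5 Examples and lower bounds

Let $g$ be the standard Gaussian density on $\mathbb R$. Fix a smooth probability density supported in $(0,1)$, and let $\psi_I$ be its rescaling to an interval $I$. Denote the distribution functions of $g$ and $\psi_I$ by $G$ and $\Psi_I$. Set
$$U^I_t=-\log(g+t\psi_I),\qquad F_t=-\log(1+t),\qquad b_t^I=\frac{G-\Psi_I}{(1+t)(g+t\psi_I)} .\tag{10}$$
Then $\partial_x(\rho_tb^I_t)=(g-\psi_I)/(1+t)^2=-\partial_t\rho_t$, so the model $(b^I,F)$ has zero residual. Moreover $\rho_1(I)\ge1/2$, and (1) holds with $J=5$.

**Proposition 4 (Lower bounds).**

1. *Let $I_j=[(j-1)/m,\,j/m]$, and let the path be $U^{I_j}$ with $j\le m$ unknown. Any algorithm that samples $\rho_1$ to total variation error $1/4$ for every $j$ needs at least $m/4-1$ queries in the worst case. These paths have action at most $C$. For fixed $\delta$, with $K$ polynomial in $m$ and classes independent of $j$, they satisfy the hypotheses of Theorem 2 with $m$ parameters and those of Theorem 3 with $|\Theta|=m$.*
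2. *Let $I=[L,L+1]$ with $L\ge1$, and take the models $\theta\cdot(b^I,F)$ for $\theta\in[-1,1]$. Theorem 1 applies with $m=1$ and $K=CL$. In contrast, gradient descent on the empirical PINN loss, started at $\theta=0$ and using $n$ walkers in total, never moves with probability at least $1-n(1+3\varepsilon)e^{-L^2/4}$. On this event all weights are equal and no walker enters $I$.*

By part 1, the linear dependence on $m$ in Theorem 2 is optimal. Part 1 also shows that nonlinear classes admit no query bound polynomial in $\log|\Theta|$ and $\log K$. Part 2 shows the role of the free energy term in (7). We do not know whether the product $mJ$ can be replaced by a sum.

## Appendix

### A.1 Proofs of Sec. 2

**Proof of Proposition 1.** Let $\nu(A)=\mathbb E[\min(1,e^{R_T})\mathbf 1_A(X_T)]$. Then $\nu\le\mathrm{Law}(X_T)$, and $\nu\le e^{c_T}\rho_T$ by (3). Since $\min(1,e^y)\ge1-\min(1,|y|)$, the mass of $\nu$ is at least $1-D_T$.

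Put $c^+=\max(c_T,0)$. The measure $e^{-c^+}\nu$ lies below both $\mathrm{Law}(X_T)$ and $\rho_T$. Their distance is therefore at most $1-e^{-c^+}(1-D_T)\le D_T+c^+$, which is part 1.

Comparing masses also gives $e^{c_T}\ge1-D_T$. If $-1\le c_T<0$, this yields $|c_T|/2\le1-e^{c_T}\le D_T$. Hence $|c_T|\le c_T+4D_T$ whenever $|c_T|\le1$, which gives part 2.

For part 3, bound the indicator by $e^{R_t+21/20}$, apply (3), and use $e^{41/20}<8$. ∎

**Proof of Proposition 2.** Let $\Theta_j$ be valid. By (1), $|F_t-\tilde F_i|\le2/5$ on $[t_i,t_{i+1}]$ for $i<j$. The first two claims follow from (5).

Now run Algorithm 1. By Markov's inequality, a call on a valid $\Theta_j$ with $\alpha=\delta_0$ has $|c_{t_j}(\theta)|>1/5$ with probability at most $5C_1\delta_0=1/4$. By Hoeffding's inequality, the median has error greater than $1/5$ with probability at most $\delta/J$. So $\Theta_J$ is valid with probability at least $1-\delta$, and (6) follows. ∎

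The following lemma verifies the hypothesis on $\theta^*$ in Proposition 2 for all three theorems.

**Lemma 1.** *If $u$ is smooth and compactly supported and $\|r_{\theta^*}+\mathcal Su\|\le\delta$, then $|c_t(\theta^*)|\le\delta$ for all $t$.*

*Proof.* The function $\mu(s)=\int r_{\theta^*}\rho_s\,dx$ is integrable, and $c_s(\theta^*)$ is bounded by (1). Along a walker of $\theta^*$ we have $e^{R_t}=1+\int_0^te^{R_s}r_{\theta^*}\,ds$. By Fubini's theorem and (3), $e^{c_t}=1+\int_0^te^{c_s}\mu(s)\,ds$, so $c_t=\int_0^t\mu(s)\,ds$. Since $\int(\mathcal Su)\rho_s\,dx=\int\nabla\cdot(\rho_su)\,dx=0$, the claim follows by Cauchy–Schwarz. ∎

It remains in each theorem to prove $\mathbb E\,\mathcal E_T\le C\alpha$ for one stage, with $\Theta_j$ valid and $\alpha\in[\delta,1/20]$. In such a stage $\theta^*\in\Theta_j$, and all of Proposition 1 applies to every iterate.

The next lemma is a variant of the log-determinant bound for online regression (Azoury and Warmuth, 2001).

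**Lemma 2.** *Let $\theta_k$ be given by (7). Suppose that each $z_k$ is either zero or affine with $z_k(\theta_k)=1$. Put $\chi_k=z_k(\theta_k)\in\{0,1\}$ and $v_k=\nabla z_k$. Then*
$$\sum_{k\le n}\Big(\frac{c_T(\theta_k)}5+\chi_k\Big)\le1+\frac{n\delta}5+\sum_{k\le n}z_k(\theta^*)^2+m\log\Big(1+\frac1m\sum_{k\le n}|v_k|^2\Big).\tag{11}$$

*Proof.* Define
$$P_k(\theta)=|\theta|^2+\frac k5c_T(\theta)+\sum_{i\le k}z_i(\theta)^2,\qquad \Sigma_k=\mathrm{Id}+\sum_{i\le k}v_iv_i^\top,\qquad\lambda_k=v_k^\top\Sigma_{k-1}^{-1}v_k .$$
The point $\theta_k$ minimizes the quadratic $P_{k-1}+c_T/5$ over the convex set $\Theta_j$. Hence, for $\theta=\theta_k+y\in\Theta_j$,
$$P_k(\theta)\ge P_{k-1}(\theta_k)+\frac{c_T(\theta_k)}5+y^\top\Sigma_{k-1}y+(\chi_k+v_k\cdot y)^2 .$$
The minimum over $y\in\mathbb R^m$ of the last two terms is $\chi_k/(1+\lambda_k)\ge\chi_k-\log(1+\lambda_k)$. Therefore
$$\min_{\Theta_j}P_k\ge\min_{\Theta_j}P_{k-1}+\frac{c_T(\theta_k)}5+\chi_k-\log(1+\lambda_k).$$
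Sum over $k$, and use $P_0\ge0$, $\min P_n\le P_n(\theta^*)$ and $c_T(\theta^*)\le\delta$. Finally, $\prod_k(1+\lambda_k)=\det\Sigma_n\le(\operatorname{tr}\Sigma_n/m)^m$. ∎

We will use Lemma 2 through the following criterion. Suppose that
$$\mathbb E[\chi_k\mid\text{past}]\ge D_T(\theta_k)-3\alpha\qquad\text{and}\qquad\mathbb E\sum_{k\le n}\Big(\frac{c_T(\theta_k)}5+\chi_k\Big)\le Cn\alpha.\tag{12}$$
Then, by part 2 of Proposition 1, a uniformly random iterate satisfies $\mathbb E\,\mathcal E_T\le5(C+3)\alpha$.

**Proof of Proposition 3.** All integrands below are evaluated along the walker. Write $\bar r=r_{\theta^*}+\mathcal Su$. By (4), $\mathbb E(\int_0^\sigma|\bar r|\,dt)^2\le8\delta^2$. If $\varepsilon=0$, then $u=0$ and we are done. Otherwise set $w^2=\delta^2/\Lambda$ and
$$N_t=\int_0^t\frac{u\cdot dW_s}{\sqrt{2\varepsilon}},\qquad V_t=\int_0^t\frac{|u|^2}{2\varepsilon}\,ds,\qquad Y_t=N_t+\int_0^t\mathcal Su\,ds .$$
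By (4) and (9), $\mathbb EV_\sigma\le4w^2$. Doob's inequality gives $\mathbb E\sup_{t\le\sigma}N_t^2\le16w^2$.

Fix $\lambda\in\mathbb R$. Since $u$ is bounded, Girsanov's theorem shows that reweighting by $e^{\lambda N_t-\lambda^2V_t/2}$ adds $\lambda u$ to the drift. Adding $\lambda u$ to the drift of a model adds $\lambda\mathcal Su$ to its residual. Identity (3) for the modified model thus reads
$$\mathbb E\exp\big(R_t+\lambda Y_t-\lambda^2V_t/2\big)=e^{c_t}\le e .$$
Restrict this expectation to $\{t\le\sigma\}$, where $R_t\ge-1$. Then average over $\lambda\sim N(0,w^{-2})$, following the method of mixtures (de la Peña et al., 2004). For each fixed $t\le T$ this gives
$$\mathbb E\big[\Xi_t\mathbf 1\{t\le\sigma\}\big]\le8,\qquad\Xi_t=\Big(1+\frac{V_t}{w^2}\Big)^{-1/2}\exp\frac{Y_t^2}{2(w^2+V_t)} .$$

Let $\eta=e^{-3\Lambda}$, $h=\delta^2/K^2\ge e^{-2\Lambda}$ and $s_i=ih$. Define
$$\mathcal G=\{V_\sigma\le8w^2/\eta\}\cap\{\Xi_{s_i}\le16/(h\eta)\text{ whenever }0<s_i\le\sigma\}.$$
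There are at most $1/h$ grid points in $(0,T]$, so Markov's inequality gives $\mathbb P(\mathcal G^c)\le\eta$. On $\mathcal G$,
$$\max_{s_i\le\sigma}Y_{s_i}^2\le2(w^2+V_\sigma)\log\frac{16\sqrt{1+8/\eta}}{h\eta}\le C\Lambda\,(w^2+V_\sigma),$$
and the right side has expectation at most $C\delta^2$.

Applying Cauchy–Schwarz between grid points, we obtain
$$M\le\int_0^\sigma|\bar r|\,dt+\max_{s_i\le\sigma}|Y_{s_i}|+\sup_{t\le\sigma}|N_t|+\Big(h\int_0^\sigma|\mathcal Su|^2dt\Big)^{1/2}.$$
The first three terms were bounded above. Since $\|\mathcal Su\|\le K+\delta\le2K$, the last term has second moment at most $32hK^2=32\delta^2$ by (4). ∎

**Proof of Theorem 1.** We verify (12). The function (8) equals $1$ at $\theta_k$. By continuity of $R$, it is stored whenever $\alpha\le a\le\min(1,|R_T|)$. Hence $\mathbb E[\chi_k\mid\text{past}]\ge D_T(\theta_k)-\alpha$.

Each coordinate of $\nabla_\theta r_\theta$ is half the difference of two residuals, so it has norm at most $K$. When a function is stored, $\tau\le\sigma$ and $|R_\tau|\ge\alpha$. Thus (4) gives $\mathbb E|v_k|^2\le8mK^2/\alpha^2$. Note also that $n/\alpha\le2m\Lambda/\delta^2\le e^{3\Lambda}$. By Jensen's inequality, the last term of (11) has expectation at most
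$$m\log(1+8nK^2/\alpha^2)\le Cm\Lambda\le Cn\alpha .$$

Apply Proposition 3 to the $k$-th walker, conditionally on the past, to obtain $M_k$ and $\mathcal G_k$. We have $z_k(\theta^*)^2\le M_k^2a^{-2}\mathbf 1\{a\ge\alpha\}$, and $a$ is independent of the walker. Therefore
$$\mathbb E\big[z_k(\theta^*)^2\mathbf 1_{\mathcal G_k}\big]\le C\delta^2/\alpha\le C\alpha .$$

On $\bigcap_k\mathcal G_k$ we use (11). The complement has probability at most $ne^{-3\Lambda}\le\alpha$, and there the left side of (11) is at most $6n/5$. Since $n\alpha\ge1$, this proves (12). Proposition 2 now gives (6) and the number of walkers. ∎

### A.2 Proofs of Sec. 3

**Proof of Theorem 2.** Keep the update (7), take $n=\lceil m\log(K/\delta)/\alpha\rceil$, and replace (8) as follows. Let $\ell=\lceil\log_2(K/\alpha)\rceil$, $h=T2^{-\ell}$ and $s_i=ih$, so that $Kh\le\alpha$. Draw $X_0$ and $a$.

If $X_0\in B$ and $|R_T|>a$, use $\ell$ bisection steps to find an index $i$ with $|R_{s_i}|\le a<|R_{s_{i+1}}|$. This need not be the first crossing. Put $p_i=r_{\theta_k}(s_i,X_{s_i})$. If $|p_i|\ge\alpha$, store
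$$z_k(\theta)=r_\theta(s_i,X_{s_i})/p_i .$$
In all other cases set $z_k=0$. A round costs at most $\ell+3$ queries.

Condition on the past and on $X_0\in B$. The bisection can return $i$ only if $a$ lies between $|R_{s_i}|$ and $|R_{s_{i+1}}|$. Hence
$$\mathbb P(i\text{ is returned})\le h\,(|p_i|+\alpha)\,\mathbf 1\{|R_{s_i}|\le1\}.\tag{13}$$
Bisection takes place with probability $\min(1,|R_T|)$. By (13), it returns an index with $|p_i|<\alpha$ with probability at most $2\alpha$. Since $\rho_0(B^c)\le\alpha$, the first half of (12) holds.

Next, still conditionally on $X_0$, (13) gives
$$\mathbb E\,z_k(\theta^*)^2\le\frac2\alpha\sum_ih\,r_{\theta^*}(s_i,X_{s_i})^2\,\mathbf 1\{|R_{s_i}|\le1\}\le\frac4\alpha\Big(\alpha^2+\int_0^Tr_{\theta^*}(s,X_s)^2\,\mathbf 1\{R_s\ge-1-\alpha\}\,ds\Big).$$
The second step uses that $r_{\theta^*}$ and $R$ each vary by at most $Kh\le\alpha$ over a cell. Averaging over $X_0$ and using (4), we find $\mathbb E\,z_k(\theta^*)^2\le36\alpha$.

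Finally, $|r_{\theta'}(s_i,X_{s_i})|\le K$ on the unit ball implies $|v_k|\le K/\alpha$. The last term of (11) is then at most $Cm\log(K/\delta)\le Cn\alpha$. So (12) holds, and Proposition 2 concludes the proof. ∎

**Proof of Theorem 3.** Set
$$\kappa=K/\alpha\ge20,\quad H=K^2/\alpha,\quad n_0=\lceil\kappa^4\log(e|\Theta|)\rceil,\quad n=\lceil\kappa n_0\rceil,\quad\ell_\theta=\min(r_\theta^2,H^2).$$
In round $k\le n$, choose
$$\theta_k\in\operatorname*{argmin}_{\theta\in\Theta_j}\Big\{\alpha kF_T^\theta+\sum_{i<k}\ell_\theta(y_i)\Big\}.$$
Run a walker of $\theta_k$ and draw $s$ uniformly from $[0,1]$. If $s\le T$ and $|R_s|\le1$, store $y_k=(s,X_s)$. Otherwise $y_k$ is void and contributes zero loss. Output $\theta_k$, with $k\in\{n_0,\dots,n\}$ drawn with probability proportional to $1/k$.

By (4), given the past, $y_k$ has a sub-probability density $p_k\le8$ with respect to $\pi$. Put $Q=n_0/\kappa^2\ge8$ and $q_k=Q+\sum_{i<k}p_i$.

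*Step 1: loss on past data.* For a random variable $\xi\in[0,1]$ we have $\mathbb Ee^{-\xi}\le e^{-\mathbb E\xi/2}$. Fix $k$ and define
$$Z_\theta=\sum_{i<k}\Big(\frac12\int\ell_\theta\,p_i\,d\pi-\ell_\theta(y_i)\Big).$$
Successive conditioning gives $\mathbb Ee^{Z_\theta/H^2}\le1$, and hence $\mathbb E\max_\theta Z_\theta\le H^2\log|\Theta|\le\alpha^2n_0$. Comparing $\theta_k$ with $\theta^*$ gives
$$\mathbb E\Big[\alpha k\,c_T(\theta_k)+\sum_{i<k}\ell_{\theta_k}(y_i)\Big]\le\alpha k\delta+8k\delta^2\le9k\alpha^2 .$$
Also $Q\int\ell_{\theta_k}d\pi\le QK^2=\alpha^2n_0$. So, for $k\ge n_0$,
$$\mathbb E\Big[c_T(\theta_k)+\frac1{2\alpha k}\int\ell_{\theta_k}q_k\,d\pi\Big]\le11\alpha.\tag{14}$$

*Step 2: error of the current walker.* We have $\min(1,|R_T|)\le\int_0^T|r_{\theta_k}|\mathbf 1\{|R_s|\le1\}\,ds$ and $|r_\theta|\le\sqrt{\ell_\theta}+r_\theta^2/H$. These bounds and Young's inequality give
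$$5D_T(\theta_k)\le40\alpha+5\int\sqrt{\ell_{\theta_k}}\,p_k\,d\pi\le40\alpha+\frac1{2\alpha k}\int\ell_{\theta_k}q_k\,d\pi+13\alpha k\,\omega_k,$$
where $\omega_k=\int p_k^2/q_k\,d\pi$. By (14) and Proposition 1,
$$\mathbb E\,\mathcal E_T(\theta_k)\le51\alpha+13\alpha k\,\mathbb E\,\omega_k .$$

*Step 3: summation.* Since $p_k\le8\le q_k$, we have $p_k^2/q_k\le16\log(q_{k+1}/q_k)$. Therefore
$$\sum_{k\le n}\omega_k\le16\log(1+8n/Q)\le16\log(1+16\kappa^3)\le64\log\kappa .$$
On the other hand, $\sum_{k=n_0}^n1/k\ge\log\kappa$. The output thus satisfies $\mathbb E\,\mathcal E_T\le(51+13\cdot64)\alpha$. Proposition 2 concludes the proof. ∎

### A.3 Proofs of Sec. 5

**Proof of Proposition 4.** *Part 1.* Consider an algorithm making at most $q$ queries, and run it on the constant path $U_t=-\log g$. This path and $U^{I_j}$ give identical answers outside the interior of $I_j$. For a uniformly random $j$, the probability that a query or the output of this run lies in that interior is at most $(q+1)/m$. Off this event, the run on $U^{I_j}$ with the same randomness is identical. So, for some $j$, the output on $U^{I_j}$ lies in the interior of $I_j$ with probability at most $(q+1)/m$. Since $\rho_1(I_j)\ge1/2$, we need $(q+1)/m\ge1/4$.

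We now check the hypotheses. On $[0,1]$ the denominator in (10) is at least $g(1)$. Outside $[0,1]$, the function $(1+t)b^{I_j}$ equals $G/g$ on the left and $-(1-G)/g$ on the right. These ratios and their derivatives are bounded there, because $G(x)/g(x)=\int_0^\infty e^{xs-s^2/2}ds$. Hence $|b^{I_j}|\le C$, and the action is at most $\|b^{I_j}\|^2\le C$. The derivatives of $b^{I_j}$ up to second order are at most $Cm^C$.

Take $b^\theta=\sum_j\theta_jb^{I_j}$ and $F^\theta=F$. Let $\theta$ range over the unit ball for Theorem 2, and over the $m$ coordinate vectors for Theorem 3. Both classes contain a model with zero residual. All residuals and their first derivatives are bounded by $Cm^C(1+|x|)$. When $\varepsilon=0$, walkers move at speed at most $C\sqrt m$. Taking $B$ to be a fixed interval of Gaussian mass $1-\delta$ gives a polynomial $K$ in both theorems.

*Part 2.* Here $r_\theta=(1-\theta)\psi_I/(g+t\psi_I)$. Thus $r_1=0$, and integrating in $t$ gives
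$$\|r_\theta\|^2\le4\int\psi_I\log(1+\psi_I/g)\,dx\le CL^2 .$$
Every residual vanishes outside $I$. Until a walker reaches $L$, all weights equal $1$ and the empirical loss vanishes identically in $\theta$.

A walker of $\theta=0$ agrees, until it reaches $L$, with a stationary Ornstein–Uhlenbeck process run for time $\varepsilon$. This process can be written as $e^{-s}\beta(e^{2s})$ for a Brownian motion $\beta$. On a time interval of length $\frac12\log2$, it reaches $L$ with probability at most $\mathbb P(\sup_{[0,2]}\beta\ge L)\le e^{-L^2/4}$. At most $1+3\varepsilon$ such intervals cover $[0,\varepsilon]$. A union bound over intervals and walkers finishes the proof. ∎
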